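\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{A projected subgradient method with harmonic averaging for minimization of DC functions over arbitrary closed sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We show that the projected subgradient method can fail over a nonconvex compact set, even for a convex piecewise linear objective. We then give a modification that converges over every closed set: the current subgradient is replaced by an average of past subgradients with weights proportional to $1,\frac12,\frac13,\ldots$ For any difference of convex functions, and with noisy subgradients, almost surely every cluster point of a bounded run is stationary with respect to the limiting normal cone. No regularity of the set, definability, or Sard-type condition is assumed. For general nonincreasing weights $\mu_0,\ldots,\mu_{Q-1}$ and Lipschitz constant $L$, the worst-case limiting error has exact order $L\max_q(q+1)\mu_q$, which the harmonic weights minimize. Heavy-ball momentum leaves an error of order $L$, whatever its parameter. After $T$ steps, harmonic averaging attains the dimension-free rate $O(L/\log T)$. We prove that this rate is optimal among all randomized methods that evaluate the objective only at feasible points.

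\section{Introduction}
Projection is the simplest way to keep an optimization method feasible, and it is available for many nonconvex sets, such as those defined by sparsity, rank, or complementarity. Consider the problem
\begin{equation}\label{P}
\min\ f(x)\quad\text{s.t.}\quad x\in C,
\end{equation}
where $C\subseteq\R^n$ is nonempty and closed and $f:\R^n\to\R$ is locally Lipschitz. We suppose that one can compute a nearest point of $C$ to any given point, and one subgradient of $f$ at any point \emph{of $C$}.

Our starting point is the work of Maleknia and Soleimani-damaneh \cite{MS}. They observe that the projected subgradient method \cite{Shor} has no natural stopping test and that its theory mostly concerns convex problems. In its place they propose a descent method for weakly semismooth $f$ and polyhedral $C$. They point to the nondifferentiability of projections \cite{Kruskal} as an obstacle to treating general convex sets, handle nonlinear constraints heuristically, and leave open whether every cluster point of their iterates is stationary. This raises a basic question: does a method built from projected subgradient steps need any structure on $C$ at all?

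For smooth objectives it does not \cite{OW}; see \cite{KKL} for an extension to a special class of nonsmooth objectives. Once $f$ may have convex kinks, the known analyses rely on the geometry of $C$. For convex $C$, there are polynomial rates for weakly convex objectives \cite{DD,MJ} and for Lipschitz objectives \cite{BK}, and asymptotic results for averaged subgradients \cite{Rusz}. The closest earlier work is by Davis, Drusvyatskiy and Shi \cite{DDS}. They treat weakly convex objectives over proximally smooth sets, with bounds that deteriorate as the radius of proximal smoothness tends to zero. For tame $f$ and $C$, cluster points are critical with respect to the convexified normal cone \cite{DDKL}; the proof uses a chain rule along curves and Sard's theorem. Penalty and smoothing methods such as \cite{LPT} allow general closed sets, but they evaluate the objective at infeasible points.

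In this paper, $C$ is an arbitrary closed set and $f$ is a difference of convex (DC) functions, whose decomposition need not be known. We study the iteration
\begin{equation}\label{iter}
x_{k+1}\in P_C\Big(x_k-\alpha\sum_{q\ge0}\mu_q\,\xi_{k-q}\Big),\qquad \xi_j\in\partial f(x_j),
\end{equation}
with nonincreasing weights $\mu_q$ that sum to one. Its worst-case behavior is governed by the single number
\begin{equation}\label{kappa}
\kappa:=\max_{q\ge0}\,(q+1)\mu_q .
\end{equation}
The limiting stationarity error has exact order $\kappa L$ (Theorems~\ref{T-floor} and~\ref{T-rate}). The classical method, moving averages, and heavy-ball momentum all have $\kappa\ge1/e$, and each of them can move uphill forever on a convex function. Vanishing step sizes do not save the classical method (Theorem~\ref{T-cycle}).

For the harmonic weights $\mu_q\propto1/(q+1)$, however, $\kappa$ tends to zero as the memory grows. Our main result, Theorem~\ref{T-main}, shows that the resulting stochastic method converges over every closed set: almost surely, along a bounded run, the objective values converge and \emph{every} cluster point is stationary. The method uses no function values, line search, or bundle subproblem, and with exact subgradients it comes with a stopping test. Its rate, $L/\log T$, is the minimax rate for feasible methods (Theorem~\ref{T-minimax}). The proof of convergence rests on an approximate chain rule that holds along an arbitrary sequence of points (Lemma~\ref{L-chain}).

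Several ingredients have precedents. The bound on sine sums in Lemma~\ref{L-chain} is classical \cite[Ch.~V]{Zygmund}, and comparing an iterate with its past at all lags recalls the last-iterate analysis in \cite{SZ}. Momentum on several time scales was proposed in \cite{AggMo} to damp oscillations. Cycles on roots of unity were used in \cite{GTD} for the unconstrained heavy-ball method, and \cite{RZ} gives nonconvergent subgradient sequences for pathological nonconvex objectives. Our multiscale embedding of a tree follows an idea of Bourgain \cite{Bourgain}. The lower bounds of \cite{DY} concern a different obstruction, namely determinism.

Sections~\ref{S-basic} and~\ref{S-stat} collect notation and facts about stationarity. Section~\ref{S-deriv} derives the method from the failure of the usual ones. Section~\ref{S-conv} proves convergence, Section~\ref{S-opt} proves that the rate is optimal, and Section~\ref{S-concl} discusses the scope of the results.

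\section{Basic Concepts}\label{S-basic}
We write $\|\cdot\|$ for the Euclidean norm and $\B_\delta(x)$ for the closed ball of radius $\delta$ about $x$. The Clarke subdifferential \cite{Clarke} is denoted by $\partial f$, and its enlargement \cite{Goldstein} by
\[
\partial_\delta f(x):=\conv\bigcup\{\partial f(y): y\in\B_\delta(x)\}.
\]

A function is \emph{DC} if $f=f_1-f_2$ with $f_1,f_2:\R^n\to\R$ convex. In that case $\partial f\subseteq\partial f_1-\partial f_2$. We write $f\in\mathcal D(L)$ if both components can be chosen $L$-Lipschitz. The DC class contains all weakly convex, $C^2$, and piecewise linear functions. It is closed under sums, finite maxima and minima, and composition \cite{Hartman}. In particular, it contains the denoising and clustering objectives of \cite{MS}.

A \emph{weight sequence} satisfies $\mu_0\ge\mu_1\ge\dots\ge0$ and $\sum_q\mu_q=1$. Since $q\mu_q\to0$, the maximum in \eqref{kappa} is attained, and $\kappa\le1$. Put $\nu_q:=\mu_{q-1}-\mu_q\ge0$ for $q\ge1$. For every bounded sequence $(c_q)$,
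\begin{equation}\label{abel}
\sum_{q\ge0}\mu_qc_q=\sum_{q\ge1}\nu_q(c_0+\dots+c_{q-1}),\qquad\text{and so}\qquad\sum_{q\ge1}q\nu_q=1 .
\end{equation}
The sequence has \emph{length} $Q$ if $\mu_q=0$ for $q\ge Q$. Then $\kappa\ge1/H_Q$, where $H_Q:=1+\frac12+\dots+\frac1Q$. Equality holds only for the \emph{harmonic weights}
\[
\mu_q=\frac1{(q+1)H_Q},\qquad 0\le q<Q .
\]

\section{Stationary Points and Projection onto Closed Sets}\label{S-stat}
Let $P_C(x)$ be the set of nearest points of $C$ to $x$. A vector $v$ is a \emph{proximal normal} at $y\in C$ if $y\in P_C(y+tv)$ for some $t>0$. The \emph{limiting normal cone} $\mathcal N_C(x)$ consists of all limits of proximal normals at points of $C$ tending to $x$. The map $\mathcal N_C$ has closed graph. We call $x\in C$ \emph{stationary} if
\[
0\in\partial f(x)+\mathcal N_C(x).
\]
Every local minimizer of \eqref{P} is stationary \cite{RW}, and for convex $C$ this is the notion used in \cite{MS}. We measure approximate stationarity by
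\[
\Res_\delta(x):=\dist\big(0,\ \partial_\delta f(x)+\mathcal N_C(x)\big),
\]
which for convex $C$ is the residual of \cite{BK}.

The convergence proofs use only the following property of the projection.

\begin{lemma}\label{L-proj}
Let $x\in C$, $\alpha>0$, $y\in P_C(x-\alpha g)$, and $d:=y-x$. Then
\[
\ip gd\le-\frac{\|d\|^2}{2\alpha},\qquad\|d\|\le2\alpha\|g\|,\qquad-g-\frac d\alpha\in\mathcal N_C(y).
\]
\end{lemma}
\begin{proof}
Since $x\in C$, we have $\|d+\alpha g\|^2\le\|\alpha g\|^2$. This gives both inequalities. The vector $x-\alpha g-y$ is a proximal normal at $y$.
\end{proof}

A vector $d$ is a \emph{feasible direction} at $y\in C$ if $y+td\in C$ for all small $t>0$.

\begin{lemma}\label{L-res}
Let $x\in C$.
\begin{itemize}
\item[(i)] If $x$ is not stationary, there is $c>0$ such that $\Res_c\ge c$ on $C\cap\B_c(x)$.
\item[(ii)] Suppose that every $y\in C$ near $x$ has a unit feasible direction $d$ with $\ip gd\le-c$ for all $g\in\partial_\delta f(x)$. Then $\Res_\delta(x)\ge c$.
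\end{itemize}
\end{lemma}
\begin{proof}
(i) Otherwise there are $y_j\to x$ in $C$, $g_j\in\partial_{2/j}f(x)$, and $v_j\in\mathcal N_C(y_j)$ with $g_j+v_j\to0$. By upper semicontinuity of $\partial f$, a subsequence of $(g_j)$ converges to some $g\in\partial f(x)$. Then $-g\in\mathcal N_C(x)$, a contradiction.

(ii) A proximal normal $v$ at such a point $y$ satisfies $\ip vd\le0$. Hence $\|g+v\|\ge c$ for all $g\in\partial_\delta f(x)$, and this passes to limits of $v$.
\end{proof}

\section{Derivation of the Algorithm}\label{S-deriv}
Near a kink, a subgradient method can circulate on a very small scale. A nonconvex set can act as a screw that turns this circulation into steady motion in a wrong direction. The next two theorems make this precise. In their proofs we identify $\R^2$ with $\mathbb C$. In both examples $f$ is differentiable at all iterates and all projections are unique, so tie-breaking plays no role.

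\subsection{Failure of the Classical Method}

\begin{theorem}\label{T-cycle}
There are a compact set $C\subset\R^5$, a convex piecewise linear function $f$, and a sequence $(x_k)_{k\ge k_0}$ in $C$ with
\[
P_C\big(x_k-\tfrac1k\nabla f(x_k)\big)=\{x_{k+1}\}\qquad\text{for all }k\ge k_0,
\]
such that no cluster point of the sequence is stationary.
\end{theorem}
\begin{proof}
Let $\omega:=e^{2\pi i/3}$. On $\mathbb C\times\mathbb C\times\R$, define
\[
f(z,w,s):=\max_{0\le j\le2}\ip{\omega^j(1-\omega)}z+s/4 .
\]
For $k\ge2$, put
\[
w_k:=\Big(1+\frac1{\ln k}\Big)e^{i\ln k},\qquad x_k:=\Big(\frac{\omega^k}k,\,w_k,\,0\Big),\qquad v_k:=(0,\,ie^{i\ln k},\,-1).
\]
Let $C$ be the closure of the union of the segments $[x_k,x_k+v_k]$. Taking the closure adds the segments that start at $(0,e^{i\theta},0)$ and have direction $(0,ie^{i\theta},-1)$.

We have $\nabla f(x_k)=(\omega^k(1-\omega),0,\frac14)$, so the point to be projected is
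\[
p_k:=\big(\omega^{k+1}/k,\ w_k,\ -1/(4k)\big).
\]
Consider a point of $C$ within distance $2/k$ of $p_k$, with $k$ large. Its last coordinate shows that it is within $O(1/k)$ of the start of its segment. The second coordinate of that start is therefore $w_k+O(1/k)$. Comparing moduli excludes the added segments, and shows that the start is some $x_j$ with $\ln j-\ln k=o(1)$. Comparing arguments then gives $j-k=O(1)$. Thus the point is $x_{k+m}+(t/k)v_{k+m}$ with $m$ and $t\ge0$ bounded. Uniformly in such $m$ and $t$,
\[
k^2\big\|x_{k+m}+\tfrac tkv_{k+m}-p_k\big\|^2\longrightarrow|\omega^{m-1}-1|^2+(m+t)^2+\big(t-\tfrac14\big)^2 .
\]
The limit is $17/16$ at $(m,t)=(1,0)$. It is at least $3$ if $m\not\equiv1\pmod3$. It is at least $(m+\frac14)^2/2\ge49/32$ if $m\equiv1\pmod3$ and $m\ne1$. So, for large $k$, every nearest point lies on the segment starting at $x_{k+1}$. Since $k\ip{x_{k+1}-p_k}{v_{k+1}}\to3/4>0$, it is $x_{k+1}$ itself.

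All cluster points have $s=0$. Every point of $C$ with $s>-1$ has a feasible direction $d=(0,ie^{i\theta},-1)$, and $\ip gd=-1/4$ for every subgradient $g$ of $f$ at any point. Lemma~\ref{L-res}(ii) completes the proof.
\end{proof}

\subsection{Failure of the Usual Averages}
The usual remedy for oscillation is to average subgradients as in \eqref{iter}. In this subsection we set $\xi_j:=\xi_0$ for $j<0$. A moving average of any length has $\kappa=1$. Heavy-ball momentum corresponds to $\mu_q=(1-\beta)\beta^q$, and taking $q+1=\lfloor1/(1-\beta)\rfloor$ shows that $\kappa\ge1/e$ for every $\beta\in[0,1)$.

\begin{theorem}\label{T-floor}
Let a weight sequence and $\alpha,\delta,L>0$ be given. There are a closed set $C\subset\R^5$, a point $x_0\in C$, and a convex piecewise linear $L$-Lipschitz function $f$, bounded below, such that the iterates of \eqref{iter} satisfy
\[
f(x_k)\to+\infty\qquad\text{and}\qquad\Res_\delta(x_k)\ge\kappa L/150\quad\text{for all }k .
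\]
\end{theorem}
\begin{proof}
By scaling the space and the objective, assume $\alpha=1$ and $L=6$.

\emph{Step 1: the frequency.} Choose $p\ge1$ with $\kappa=p\mu_{p-1}$. Put $\theta:=\pi/(3p)$ and $b(\varphi):=\sum_q\mu_q\sin(q\theta+\varphi)$. By \eqref{abel},
\[
b\Big(\frac\theta2\Big)=\sum_{q\ge1}\nu_q\frac{\sin^2\frac{q\theta}2}{\sin\frac\theta2},\qquad
b\Big(\frac{3\theta}2\Big)=\sum_{q\ge1}\nu_q\frac{\sin\frac{q\theta}2\,\sin\frac{(q+2)\theta}2}{\sin\frac\theta2}.
\]
For $p\le q<2p$, both numerators are at least $1/4$, and the corresponding $\nu_q$ sum to $\mu_{p-1}-\mu_{2p-1}\ge\kappa/(2p)$. These terms contribute at least $3\kappa/(4\pi)$ to each sum. Negative terms occur only in the second sum, when $6p$ divides $q+1$. Their total magnitude is at most $\mu_{6p-2}\sin\frac\theta2\le\kappa/10$. By continuity, we can therefore fix $\varphi\in(0,\theta/2)$ such that
\[
b_0:=b(\varphi)>\kappa/8\qquad\text{and}\qquad b_1:=b(\varphi+\theta)>\kappa/8 .
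\]
Put $r_0:=b_0/\sin\theta$, $r_1:=b_1/\sin\theta$, $z_k:=r_1e^{ik\theta}$, and $\zeta_k:=e^{i(k\theta-\varphi)}$. With $a:=\sum_q\mu_q\cos(q\theta+\varphi)$, we have $b_1=a\sin\theta+b_0\cos\theta$. Hence
\begin{equation}\label{rot}
z_k-\sum_q\mu_q\zeta_{k-q}=(r_1-a+ib_0)e^{ik\theta}=r_0e^{i(k+1)\theta}.
\end{equation}
If $j\not\equiv k+1\pmod{6p}$, the squared distance from this point to $z_j$ exceeds its squared distance to $z_{k+1}$ by at least
\begin{equation}\label{gap}
2r_0r_1(1-\cos\theta)\ge b_0b_1>\kappa^2/64 .
\end{equation}

\emph{Step 2: the instance.} Let $\varepsilon:=\kappa/25$, so that $9\varepsilon^2<\kappa^2/64$. Choose $k_1$ with
\begin{equation}\label{tail}
8r_1\sum_{q>k_1}\mu_q<\kappa^2/64-9\varepsilon^2 .
\end{equation}
Define $u_0:=5k_1+1$ and $u_{k+1}:=u_k-5\sum_{q\ge\max\{0,k-k_1\}}\mu_q$. Then $u_k=5(k_1-k)+1$ for $k\le k_1+1$, and $u_k\le-4$ afterwards. On $\mathbb C\times\R^3$, set
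\begin{gather*}
f_0(z,w,u,s):=\max_j\ip{\zeta_j}z+\varepsilon(w+s)+5\max\{u,0\},\qquad f:=\max\{f_0,-7\delta\},\\
C:=\{(z_j,2\varepsilon j,u_j):j\ge0\}\times\R,\qquad x_k:=(z_k,2\varepsilon k,u_k,-\varepsilon k).
\end{gather*}
The function $f_0$ is $6$-Lipschitz and $f_0(x_k)\ge\varepsilon^2k$. Thus $f(x_k)\to\infty$, and $f=f_0$ near $\B_\delta(x_k)$. Every element of $\partial_\delta f(x_k)$ has last coordinate $\varepsilon$, while every normal has last coordinate $0$. Hence $\Res_\delta(x_k)\ge\varepsilon=\kappa L/150$.

\emph{Step 3: the points $x_k$ are the iterates.} Since $0<\varphi<\theta/2$, the gradient of $f$ at $x_k$ is $(\zeta_k,\varepsilon,5,\varepsilon)$ for $k\le k_1$ and $(\zeta_k,\varepsilon,0,\varepsilon)$ for $k>k_1$. Suppose that $x_0,\ldots,x_k$ are the first iterates, and let $p_k$ be the next point to be projected. Its last two coordinates are those of $x_{k+1}$. Its $w$-coordinate differs from that of $x_{k+1}$ by $3\varepsilon$.

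If $k<k_1$, then $\|p_k-x_{k+1}\|<5$, because $|z_{k+1}-z_k|=b_1/\cos\frac\theta2<2$. Every other line of $C$ differs from $p_k$ by at least $5$ in the $u$-coordinate.

If $k\ge k_1$, the $z$-coordinate of $p_k$ is within $2\sum_{q>k_1}\mu_q$ of the point \eqref{rot}. This changes the difference of squared distances in \eqref{gap} by at most the left side of \eqref{tail}. So the lines with $j\not\equiv k+1\pmod{6p}$ are farther from $p_k$ than $x_{k+1}$ is. The lines with $j\equiv k+1$ and $j\ne k+1$ have $z_j=z_{k+1}$, and differ from $p_k$ by at least $9\varepsilon$ in the $w$-coordinate.

In both cases $P_C(p_k)=\{x_{k+1}\}$.
\end{proof}

\subsection{A Chain Rule along Arbitrary Sequences}
Theorem~\ref{T-floor} shows that $\kappa$ must be small. The following lemma is the reason why this is also sufficient. It assumes nothing about how the points were generated.

\begin{lemma}\label{L-chain}
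Let $f=f_1-f_2$ be DC, and let the weights have length $Q\le T$. Take any points $x_0,\ldots,x_T$, put $x_j:=x_0$ for $j<0$, and choose any $\xi_j\in\partial f(x_j)$. Suppose that all subgradients of $f_1$ at these points have norm at most $L$. With $d_k:=x_{k+1}-x_k$ and $g_k:=\sum_q\mu_q\xi_{k-q}$, we have
\[
f(x_T)-f(x_0)\le\sum_{k=0}^{T-1}\ip{g_k}{d_k}+14\,\kappa L\Big(T\sum_{k=0}^{T-1}\|d_k\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Extend the sequences by $x_j:=x_T$ and $\xi_j:=\xi_T$ for $j>T$. Then $d_j=0$ unless $0\le j<T$. Write $\xi_j=\xi^1_j-\xi^2_j$ with $\xi_j^1\in\partial f_1(x_j)$ and $\xi_j^2\in\partial f_2(x_j)$. For $j\in\mathbb Z$, use \eqref{abel} to write the forward and backward mean steps as
\begin{align*}
F_j&:=\sum_q\mu_qd_{j+q}=\sum_{q\ge1}\nu_q(x_{j+q}-x_j),\\
B_j&:=\sum_q\mu_qd_{j-1-q}=\sum_{q\ge1}\nu_q(x_j-x_{j-q}).
\end{align*}
Convexity, telescoping, and $\sum_qq\nu_q=1$ give
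\begin{align*}
\sum_j\ip{\xi^1_j}{B_j}&\ge\sum_{q\ge1}\nu_q\sum_j\big(f_1(x_j)-f_1(x_{j-q})\big)=f_1(x_T)-f_1(x_0),\\
\sum_j\ip{\xi^2_j}{F_j}&\le\sum_{q\ge1}\nu_q\sum_j\big(f_2(x_{j+q})-f_2(x_j)\big)=f_2(x_T)-f_2(x_0).
\end{align*}
Since $\sum_j\ip{\xi_j}{F_j}=\sum_k\ip{g_k}{d_k}$, subtraction yields
\begin{equation}\label{defect}
f(x_T)-f(x_0)\le\sum_k\ip{g_k}{d_k}+\sum_j\ip{\xi^1_j}{B_j-F_j}.
\end{equation}

The sequence $B-F$ is obtained from $d$ by a convolution. Its Fourier multiplier has modulus $2|S(\theta)|$, where $S(\theta):=\sum_q\mu_q\sin\big((q+\frac12)\theta\big)$. Let $0<\theta\le\pi$ and $M:=\lfloor2/\theta\rfloor$. Each term with $q<M$ has modulus at most $\kappa\theta$, so these terms contribute at most $2\kappa$. Any sum of consecutive values $\sin((q+\frac12)\theta)$ has modulus at most $1/\sin\frac\theta2\le\pi/\theta$. By summation by parts, the terms with $q\ge M$ contribute at most $\pi\mu_M/\theta\le\pi\kappa/2$. Thus $|S|\le4\kappa$, and Parseval's identity, applied to each coordinate, gives
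\[
\sum_j\|B_j-F_j\|^2\le64\kappa^2\sum_k\|d_k\|^2 .
\]
At most $T+2Q\le3T$ of the vectors $B_j-F_j$ are nonzero. The Cauchy--Schwarz inequality in \eqref{defect} now proves the claim, as $8\sqrt3<14$.
\end{proof}

\subsection{Main Algorithm}
From now on the subgradients may be noisy.

\begin{assumption}\label{A}
Each oracle call at a point $x_j\in C$ returns $\hat\xi_j=\xi_j+\eta_j$, where $\xi_j\in\partial f(x_j)$. The error $\eta_j$ has mean zero given the past, and $\E\|\eta_j\|^2\le\sigma^2$. Subgradients and projections are selected measurably.
\end{assumption}

\begin{algo}[Averaged Projected Steps]\label{A1}
\emph{Inputs:} a point $x_0\in C$, weights of length $Q$, a step size $\alpha>0$, and a number of steps $T\ge Q$.
\begin{enumerate}
\item For $j=1-Q,\ldots,-1$, set $x_j:=x_0$ and obtain $\hat\xi_j$ by a new oracle call.
\item For $k=0,\ldots,T-1$, obtain $\hat\xi_k$ at $x_k$, and set
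\[
\hat g_k:=\sum_{q=0}^{Q-1}\mu_q\hat\xi_{k-q},\qquad x_{k+1}\in P_C(x_k-\alpha\hat g_k).
\]
\end{enumerate}
\end{algo}

\begin{algo}[Main Algorithm]\label{A2}
Start from any point of $C$. In stage $i=1,2,\ldots$, run Algorithm~\ref{A1} from the current iterate with the harmonic weights, $Q=T=i$, and $\alpha=1/i^2$.
\end{algo}

Algorithm~\ref{A2} needs no problem constants. It uses one projection and, on average, fewer than two oracle calls per step. Its $k$-th step overall has step size asymptotic to $1/(2k)$, the same order as in Theorem~\ref{T-cycle}.

\section{Convergence Analysis}\label{S-conv}
For a run of Algorithm~\ref{A1}, let $d_k$ and $g_k$ be as in Lemma~\ref{L-chain}, and put
\[
e_k:=\hat g_k-g_k,\qquad W^2:=\frac1T\sum_{k=0}^{T-1}\frac{\|d_k\|^2}{\alpha^2},\qquad U^2:=\frac1T\sum_{k=0}^{T-1}\|e_k\|^2 .
\]

\begin{lemma}\label{L-stage}
Let $f$ be DC and let Assumption~\ref{A} hold. Then $\E U^2\le2\kappa^2\sigma^2$. If $L$ bounds the subgradients of $f_1$ at the iterates, then
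\begin{equation}\label{descent}
f(x_T)-f(x_0)\le\alpha T\Big(-\tfrac12W^2+(14\kappa L+U)W\Big).
\end{equation}
Moreover,
\begin{equation}\label{cert}
\Res_\delta(x_{k+1})\le r_k:=\frac{\|d_k\|}\alpha+\|e_k\|\qquad\text{whenever}\qquad\sum_{q=0}^{Q-1}\|d_{k-q}\|\le\delta .
\end{equation}
\end{lemma}
\begin{proof}
The errors $\eta_j$ are orthogonal in mean square, so $\E\|e_k\|^2\le\sigma^2\sum_q\mu_q^2\le2\kappa^2\sigma^2$. By Lemma~\ref{L-proj},
\[
\ip{g_k}{d_k}\le-\frac{\|d_k\|^2}{2\alpha}+\|e_k\|\,\|d_k\| .
\]
Summing and applying Lemma~\ref{L-chain} gives \eqref{descent}. Under the condition in \eqref{cert}, we have $g_k\in\partial_\delta f(x_{k+1})$, while $-g_k-e_k-d_k/\alpha\in\mathcal N_C(x_{k+1})$ by Lemma~\ref{L-proj}.
\end{proof}

With exact subgradients, \eqref{cert} is a computable stopping test. We can now prove the main result.

\begin{theorem}\label{T-main}
Let $C$ be any nonempty closed set, let $f$ be DC, and let Assumption~\ref{A} hold. Let $(x_k)$ be the sequence of all iterates of Algorithm~\ref{A2}. Almost surely, if $(x_k)$ is bounded, then
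\begin{itemize}
\item[(i)] the sequence $(f(x_k))$ converges;
\item[(ii)] every cluster point $x^*$ of $(x_k)$ satisfies $0\in\partial f(x^*)+\mathcal N_C(x^*)$.
\end{itemize}
If $f\in\mathcal D(L)$ and $f$ is bounded below on $C$, then (i) and (ii) hold almost surely without the boundedness hypothesis.
\end{theorem}
\begin{proof}
Let $y_i$ be the first point of stage $i$, and let $W_i$, $U_i$, and $\kappa_i=1/H_i$ refer to that stage. Since $H_i\ge\ln(i+1)$,
\[
\sum_i\frac{\kappa_i^2}i<\infty .
\]
Lemma~\ref{L-stage} then gives $\sum_iU_i^2/i<\infty$ almost surely. Fix a run with this property. Under either hypothesis, some finite $L$ bounds the subgradients of $f_1$ at the iterates, and $f$ is Lipschitz and bounded below on the set of iterates.

(i) In stage $i$ we have $\alpha T=1/i$, so \eqref{descent} implies
\[
f(y_{i+1})\le f(y_i)-\frac{W_i^2}{4i}+\frac{(14\kappa_iL+U_i)^2}i .
\]
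The last terms are summable. Hence $f(y_i)$ converges and $\sum_iW_i^2/i<\infty$. The total length of the steps in stage $i$ is at most $W_i/i$, which tends to zero. Therefore $f(x_k)$ converges as well.

(ii) Number the steps of all stages consecutively, and let $\alpha_k$ be the step size of step $k$. We have
\begin{equation}\label{sums}
\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_kr_k^2\le2\sum_i\frac{W_i^2+U_i^2}i<\infty .
\end{equation}
Suppose that a cluster point $x^*$ is not stationary. Take $c$ from Lemma~\ref{L-res}(i), and let $K:=\{k:x_{k+1}\in\B_c(x^*)\}$. Late stages have total length at most $c$, so \eqref{cert} gives $r_k\ge c$ for all large $k\in K$. Since $\|d_k\|\le\alpha_kr_k$, it follows from \eqref{sums} that
\[
\sum_{k\in K}\alpha_k<\infty\qquad\text{and}\qquad\sum_{k\in K}\|d_k\|<\infty .
\]
By the first bound, infinitely many iterates lie outside $\B_c(x^*)$. Infinitely many also lie in $\B_{c/2}(x^*)$. Each passage from outside the larger ball into the smaller one contains steps indexed by $K$ of total length at least $c/2$. This contradicts the second bound.
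\end{proof}

Lemma~\ref{L-stage} also gives a rate that depends neither on $C$ nor on the dimension.

\begin{theorem}\label{T-rate}
Let $C$ be closed, let $f\in\mathcal D(L)$ satisfy $f(x_0)-\inf_Cf\le\Delta$, and let Assumption~\ref{A} hold. For every $\delta>0$, the iterates of Algorithm~\ref{A1} satisfy
\[
\frac1T\sum_{k=1}^T\E\,\Res_\delta(x_k)\le\kappa(28L+5\sigma)+\sqrt{\frac{2\Delta}{\alpha T}}+\frac{4\alpha QL(2L+\sigma)}\delta .
\]
In particular, suppose $\Delta\le L\delta$ and $T\ge2$. With the harmonic weights, $Q=\lceil T^{1/4}\rceil$, and $\alpha=\delta/((L+\sigma)\sqrt T)$, the right side is $O\big((L+\sigma)/\log T\big)$.
\end{theorem}
\begin{proof}
The left side of \eqref{descent} is at least $-\Delta$. Solving the resulting quadratic inequality gives $W\le28\kappa L+2U+\sqrt{2\Delta/(\alpha T)}$. The average of the $r_k$ is at most $W+U$, and $3\E U\le5\kappa\sigma$. This accounts for the first two terms.

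By Lemma~\ref{L-proj}, $\E\|d_k\|\le2\alpha(2L+\sigma)$. By Markov's inequality, the condition in \eqref{cert} fails with probability at most $2\alpha Q(2L+\sigma)/\delta$. On that event we use $\Res_\delta\le2L$, which gives the third term.

For the stated parameters, $\kappa\le4/\ln T$ and the other two terms are $O((L+\sigma)T^{-1/4})$.
\end{proof}

Fix weights of finite length and let $\sigma=0$. As $T\to\infty$ and then $\alpha\to0$, Theorems~\ref{T-floor} and~\ref{T-rate} place the worst-case average residual between $\kappa L/150$ and $28\kappa L$.

\section{Optimality of the Rate}\label{S-opt}
We now show that function values, line searches, bundles, and randomization cannot improve the rate $L/\log T$. A \emph{feasible method} knows $C$, chooses query points in $C$ adaptively and possibly at random, and outputs a point of $C$. Each query returns the germ of $f$ at the query point, and hence its value and its whole subdifferential.

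The hard instance is built on a deep binary tree in which one child of each node is bad. Finding an approximately stationary point will require finding a branch with few bad nodes.

\subsection{Embedding a Tree}
Consider the complete binary tree of depth $N=2^m$, with $m\ge8$. Write $|\tau|$ for the depth of a node $\tau$, and $\tau[j]$ for its ancestor at depth $j$ (the root if $j\le0$). Let $\dist(\tau,\rho)$ be the graph distance. Let $V$ be a Euclidean space with an orthonormal basis $(e_\tau)$ indexed by the nodes, and put $Z:=V^{m+1}$.

\begin{lemma}\label{L-tree}
There are points $z_\tau\in Z$ and affine $10m$-Lipschitz functions $\ell_\rho:Z\to\R$ such that
\begin{itemize}
\item[(i)] $\|z_\tau-z_\rho\|\le2$ and $\ell_\rho(z_\tau)=0$ if $\tau$ and $\rho$ are adjacent;
\item[(ii)] $\ell_\tau(z_\tau)=32$, and $\ell_\rho(z_\tau)\le10-\dist(\tau,\rho)$ if $\rho\ne\tau$.
\end{itemize}
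\end{lemma}
\begin{proof}
For $1\le l\le m$, write $|\tau|=q2^l+r$ with $0\le r<2^l$, and set
\[
\phi_l(\tau):=(2^l-r)\,e_{\tau[(q-1)2^l]}+r\,e_{\tau[q2^l]} .
\]
Let $\psi_l(\tau)\in V$ be the indicator vector of the set $\{\tau[(q-2)2^l],\tau[(q-1)2^l],\tau[q2^l]\}$. Define
\begin{gather*}
z_\tau:=\Big(e_\tau,\frac{\phi_1(\tau)}{\sqrt m},\ldots,\frac{\phi_m(\tau)}{\sqrt m}\Big),\\
\ell_\rho(z^0,\ldots,z^m):=32\ip{e_\rho}{z^0}+5\sum_{l=1}^m\Big(\sqrt m\,\ip{\psi_l(\rho)}{z^l}-2^l\Big).
\end{gather*}
Then $\|\nabla\ell_\rho\|^2\le32^2+75m^2\le100m^2$. Passing from $\tau$ to a child changes $\phi_l$ by $e_{\tau[q2^l]}-e_{\tau[(q-1)2^l]}$, so adjacent points are at distance at most $2$.

We always have $\ip{\psi_l(\rho)}{\phi_l(\tau)}\le2^l$, with equality if $\rho$ and $\tau$ are equal or adjacent. This gives the two exact values. If the inner product is nonzero, the nodes have a common ancestor at distance less than $2\cdot2^l$ from $\tau$ and less than $3\cdot2^l$ from $\rho$. It therefore vanishes when $5\cdot2^l\le\dist(\tau,\rho)$. The sum of $5\cdot2^l$ over these $l\ge1$ is at least $\dist(\tau,\rho)-10$, and all of them satisfy $l\le m$. This proves (ii).
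\end{proof}

\subsection{Construction of the Instance}
For each node $\tau$ that is not a leaf, and each ordering $\tau',\tau''$ of its children, consider four polytopes of points $(t,a,z)\in\R\times V\times Z$, where $t=5|\tau|+s$:
\[
\begin{array}{llll}
\text{(A)}& a=\lambda e_{\tau'}+\lambda'e_{\tau''},& z=z_\tau,& 0\le\lambda,\lambda'\le1,\ s=\lambda+\lambda';\\
\text{(B)}& a=e_{\tau'}+\lambda e_{\tau''},& z=z_\tau,& \lambda\ge0,\ 1+\lambda\le s\le3-\lambda;\\
\text{(C)}& a=e_{\tau'},& z=z_\tau+(s-3)(z_{\tau'}-z_\tau),& 3\le s\le4;\\
\text{(D)}& a=(5-s)e_{\tau'},& z=z_{\tau'},& 4\le s\le5 .
\end{array}
\]
Let $S_0$ be the union of all these polytopes, and put $R:=5N$.

Declare one child of each nonleaf node \emph{bad}, independently and uniformly at random. Let $D(\tau)$ be the number of bad nodes on the path from the root to $\tau$, including $\tau$. Let $\gamma_\tau(a)$ be the maximum of $D(\tau)$ and the numbers $D(\upsilon)+3a_\upsilon-2$, where $\upsilon$ ranges over the bad nodes among $\tau$ and its children. Define
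\[
h_1(a,z):=\max_\rho\{\ell_\rho(z)+\gamma_\rho(a)\},\qquad h_2(z):=\max_\rho\ell_\rho(z),\qquad h:=h_1-h_2\ge0 .
\]

\begin{lemma}\label{L-germ}
Let $(t,a,z)$ lie in one of the polytopes above, and let $\|\tilde z-z\|\le1/(10m)$. In a neighborhood of $(a,\tilde z)$, the function $h$ equals $\gamma_\tau$ in cases {\rm(A)--(C)} and $\gamma_{\tau'}$ in case {\rm(D)}.
\end{lemma}
\begin{proof}
On $S_0$ we have $D(\rho)\le\gamma_\rho(a)\le D(\rho)+2$. Also $D(\rho)\le D(\tau)+\dist(\tau,\rho)$. Replacing $z$ by $\tilde z$ changes each $\ell_\rho$ by at most $1$.

If $z=z_\tau$, Lemma~\ref{L-tree}(ii) shows that $\rho=\tau$ attains both maxima with a margin of at least $20$. This settles (A) and (B). The same argument with $\tau'$ settles (D).

In case (C), we have $\max\{\ell_\tau(z),\ell_{\tau'}(z)\}\ge16$. Every other node satisfies $\ell_\rho(z)\le11-\dist(\tau,\rho)$, and hence $\ell_\rho(z)+\gamma_\rho(a)\le13+D(\tau)$. Thus only $\tau$ and $\tau'$ can attain either maximum near $(a,\tilde z)$. Finally, $\gamma_\tau=\gamma_{\tau'}$ near $a=e_{\tau'}$: both equal $D(\tau')+3a_{\tau'}-2$ if $\tau'$ is bad, and both equal $D(\tau)$ otherwise.
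\end{proof}

Away from $S_0$, the function $h$ does depend on $z$. We add variables that cancel this dependence along a hidden feasible direction. Let $M$ be a large integer. Let $Y\subset Z^M$ be the convex hull of $0$ and all vectors whose only nonzero block is $z_{\tau'}-z_\tau$ for some node $\tau$ and child $\tau'$. Write $\chi=(a,z,y)$ and set
\[
S:=\{(t,\chi):(t,a,z)\in S_0,\ y\in tY\},\qquad\chi_0:=(0,z_{\rm root},0).
\]
On $S$ we have $\sum_{j=1}^M\|y_j\|\le2R$. Choose $I\in\{1,\ldots,M\}$ uniformly, independently of the bad nodes, and put $\bar h(\chi):=h(a,z-y_I)$. By Lemma~\ref{L-germ}, $\bar h=0$ near $\chi_0$.

With two more real variables $u$ and $v$, the objective is
\[
f(u,v,\chi):=\min\{u+220\,\bar h(\chi),\ v\}.
\]
The set $C$ consists of the \emph{main part} $\{(-t,\,10R-t,\,\chi):(t,\chi)\in S\}$ and, for each $\chi$ with $(R,\chi)\in S$, the \emph{return path} made of the four segments
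\[
(-R,9R,\chi)\to(9R,8R,\chi)\to(9R,7R,\chi_0)\to(R,6R,\chi_0)\to(0,10R,\chi_0)=:x_0 .
\]
Thus $C$ is a finite union of polytopes, and it does not depend on the random choices.

We have
\[
f=(u+v+220h_1)-\max\{u+220h_1,\ v+220h_2\},
\]
where $h_1$ and $h_2$ are evaluated with $z-y_I$ in place of $z$. Both convex components are $\Lambda$-Lipschitz for $\Lambda:=4000m$. Put $L_0:=4\Lambda$ and $\delta_0:=R/L_0$. Since $f(x_0)=0$ and $f\ge-R$ on $C$,
\[
f\in\mathcal D(L_0)\qquad\text{and}\qquad f(x_0)-\min_Cf\le L_0\delta_0 .
\]

\begin{lemma}\label{L-nostat}
Let $C^*$ be the union of the first segments of the return paths with $\bar h(\chi)\le N/4$. Then $\Res_{\delta_0}\ge1/11$ on $C\setminus C^*$.
\end{lemma}
\begin{proof}
The set $C^*$ is closed. By Lemma~\ref{L-res}(ii), it suffices to find, at each point of $C\setminus C^*$, a feasible direction $d\ne0$ with $\ip gd\le-\|d\|/11$ for all subgradients $g$ taken at distance less than $2\delta_0$.

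Consider a point of the main part with $t<R$. We increase $t$ at unit speed and move $\chi$ as follows.
\begin{itemize}
\item In (A) with $\lambda,\lambda'<1$, increase the coordinate of the child that is not bad.
\item In (B) with $s<3$, decrease $\lambda$ at unit speed if $\lambda>0$, and keep $\chi$ fixed otherwise.
\item In (C) with $s<4$, move both $z$ and $y_I$ with velocity $z_{\tau'}-z_\tau$.
\item In (D) with $s<5$, decrease $a_{\tau'}$.
\end{itemize}
A point excluded from one case belongs to a polytope of the next type, where (D) is followed by (A) for $\tau'$. The motions are feasible because $Y$ is convex and contains $0$. They keep $z-y_I$ fixed. Each $\gamma_\rho$ is nondecreasing and depends only on the coordinates of bad nodes, so $\bar h$ is nonincreasing in these directions everywhere in space. The resulting direction $d=(-1,-1,\dot\chi)$ therefore satisfies $\ip gd\le-1$ for every subgradient of $f$, and $\|d\|\le4$.

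At any other point of $C\setminus C^*$, let $d$ be the vector of the segment along which the return path continues. Since $\|\chi-\chi_0\|\le2N+2R$, we have $\|d\|\le11R$. The function $G:=u+220\bar h-v$ is $2\Lambda$-Lipschitz, so it changes by less than $R$ within distance less than $2\delta_0$. On the first segment (outside $C^*$) and on the second, $G\ge R$. Hence $f=v$ in the relevant ball and $\ip gd=-R$. Along the third segment, both terms of the minimum decrease by at least $R$. On the fourth, $G\le-5R$, so $f=u+220\bar h$ in the relevant ball and $\ip gd=-R$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{T-minimax}
There is an absolute constant $c>0$ with the following property. For all $T\ge2$ and $L,\delta>0$, there are a dimension $n$, a finite union of polytopes $C\subset\R^n$, and a point $x_0\in C$ such that, for every feasible method making $T$ queries, some piecewise linear $f\in\mathcal D(L)$ with $f(x_0)-\min_Cf\le L\delta$ makes its output $\hat x$ satisfy
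\[
\mathbb P\big(\Res_\delta(\hat x)\ge cL/\log T\big)\ge\tfrac12 .
\]
\end{theorem}
\begin{proof}
Use the instance above with the least $m$ such that $N\ge96(T+1)$, and with $M:=80Rm(T+1)$. Then $L_0=O(\log T)$. After scaling $(L_0,\delta_0)$ to $(L,\delta)$, Lemma~\ref{L-nostat} reduces the claim to $\mathbb P(\hat x\in C^*)\le1/2$ for the random objective. We may fix the random seed of the method and count the output as query number $T+1$.

Define an \emph{ideal run} by answering queries in the main part, or on a first segment, as if $\bar h$ were the function $\gamma_\tau$ or $\gamma_{\tau'}$ of Lemma~\ref{L-germ}. On the other segments the germ of $f$ is that of $v$ or of $\min\{u,v\}$, and carries no information. The ideal run does not depend on $I$. The true run agrees with it, answers included, unless an ideal query has $\|y_I\|>1/(10m)$. Each query has at most $20Rm$ blocks of that size. So the two runs differ with probability at most $1/4$.

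Each ideal answer can be computed by \emph{inspecting} one branch from the root to a leaf, that is, by learning which of its nodes are bad. On a first segment that starts from a leaf $\tau$, the ideal value of $\bar h$ is $D(\tau)$. It remains to bound the probability that one of $T+1$ adaptively inspected branches ends in a leaf with $D(\tau)\le N/4$.

Give the node $\tau$ the score $|\tau|/3-D(\tau)$. Let $X_j$ be the largest score on the first $j$ inspected branches, with $X_0:=0$. When a new branch leaves the earlier ones, its first new node adds at most $1/3$ to the score. Given the past, the later increments are independent and equal $1/3$ or $-2/3$ with equal probability. Since $\frac12(2^{1/3}+2^{-2/3})<1$, the maximal inequality for nonnegative supermartingales shows that their partial sums ever reach a level $b>0$ with probability at most $2^{-b}$. Hence
\[
\E(X_{j+1}-X_j)\le\frac13+\frac1{\ln2}<2 .
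\]
A leaf with $D(\tau)\le N/4$ has score at least $N/12$. By Markov's inequality, such a leaf is reached with probability at most $24(T+1)/N\le1/4$. Adding the two probabilities completes the proof.
\end{proof}

Algorithm~\ref{A1} with a uniformly chosen iterate as output is a feasible method. Theorems~\ref{T-rate} and~\ref{T-minimax} therefore show that, over all dimensions, all closed sets, and all $f\in\mathcal D(L)$ with initial gap at most $L\delta$, the minimax expected residual after $T$ exact queries is $\Theta(L/\log T)$.

\section{Concluding Remarks}\label{S-concl}
For DC objectives, projected subgradient steps need no structure on the feasible set, provided that the averaging weights are spread over many time scales. The projection enters the analysis only through Lemma~\ref{L-proj}, so its differentiability, continuity, and uniqueness are irrelevant. General convex sets and nonlinear constraints are covered whenever a projection can be computed, and stationarity holds at every cluster point.

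The results have limits. Algorithm~\ref{A2} is not a descent method, and the DC class does not contain every weakly semismooth function. The instance of Theorem~\ref{T-minimax} has very high dimension and a nonconvex objective. For convex objectives, or in fixed dimension, we have proved optimality of the harmonic weights only within the family \eqref{iter}, and only in the sense of the limiting error.

\begin{thebibliography}{99}
\bibitem{Bourgain} J. Bourgain, The metrical interpretation of superreflexivity in Banach spaces, \emph{Israel J. Math.} 56 (1986), 222--230.
\bibitem{BK} G. Buzaglo and G. Kornowski, Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints, arXiv:2610.13787, 2026.
\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM, 1990.
\bibitem{DD} D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, \emph{SIAM J. Optim.} 29 (2019), 207--239.
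\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, Stochastic subgradient method converges on tame functions, \emph{Found. Comput. Math.} 20 (2020), 119--154.
\bibitem{DDS} D. Davis, D. Drusvyatskiy, and Z. Shi, Stochastic optimization over proximally smooth sets, arXiv:2002.06309, 2020.
\bibitem{DY} Y. Ding and Y. Yuan, Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints, arXiv:2611.06739, 2026.
\bibitem{Goldstein} A. A. Goldstein, Optimization of Lipschitz continuous functions, \emph{Math. Program.} 13 (1977), 14--22.
\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291, 2023.
\bibitem{Hartman} P. Hartman, On functions representable as a difference of convex functions, \emph{Pacific J. Math.} 9 (1959), 707--713.
\bibitem{KKL} C. Kanzow, J. Kr\"uger, and L. Lehmann, Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems, arXiv:2609.02517, 2026.
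\bibitem{Kruskal} J. B. Kruskal, Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping, \emph{Proc. Amer. Math. Soc.} 23 (1969), 697--703.
\bibitem{LPT} T. Liu, T. K. Pong, and A. Takeda, A successive difference-of-convex approximation method for a class of nonconvex nonsmooth optimization problems, \emph{Math. Program.} 176 (2019), 339--367.
\bibitem{AggMo} J. Lucas, S. Sun, R. Zemel, and R. Grosse, Aggregated momentum: stability through passive damping, \emph{ICLR}, 2019.
\bibitem{MJ} V. V. Mai and M. Johansson, Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization, \emph{ICML}, 2020.
\bibitem{MS} M. Maleknia and M. Soleimani-damaneh, A projected descent method for minimization of weakly semismooth functions over polyhedral sets, arXiv:2609.36282, 2026.
\bibitem{OW} G. Olikier and I. Waldspurger, Projected gradient descent accumulates at Bouligand stationary points, \emph{SIAM J. Optim.} 35 (2025).
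\bibitem{RZ} R. R\'ios-Zertuche, Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, \emph{Math. Oper. Res.} 47 (2022).
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Rusz} A. Ruszczy\'nski, Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization, \emph{Optim. Lett.} 14 (2020), 1615--1625.
\bibitem{SZ} O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, \emph{ICML}, 2013.
\bibitem{Shor} N. Z. Shor, \emph{Minimization Methods for Non-Differentiable Functions}, Springer, 1985.
\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, Vol.~I, Cambridge University Press, 1959.
\end{thebibliography}

\end{document}
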